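# How Well Can Exchange Search Balance Covariates? Tight Bounds for Balance Optimization Subset Selection

Claude

*Autonomous unpublished manuscript*

Balance Optimization Subset Selection (BOSS) chooses $N$ control units whose covariates resemble those of $N$ treated units. Its originators reported that a search exchanging one unit at a time stalls under the Kolmogorov-Smirnov (KS) measure. This paper determines how much larger exchanges can help. Fix three or more covariates with values in $[0,1]$, allow exchanges of up to $t\ge2$ units, and let $N$ exceed a suitable constant multiple of $t$. The worst local optimum then misses the optimal average KS distance by $\Theta((\log t)/t)$. For the average Wasserstein distance, the answer is $\Theta(\sqrt{\log t}/t)$. Both lower bounds hold even when exact marginal balance is attainable. With at most two covariates, the error is at most $2/t$. Two further results show that simulated annealing with uniform proposals can stall under every cooling schedule, and that single exchanges on a smoothed objective come within $O(\sqrt{(\log N)/N})$ of the optimal KS value.

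*Subject classifications:* causal inference; balance optimization; local search; discrepancy.

## 1. Problem Description

An observational study compares treated units with untreated units that were not assigned at random. The comparison is credible only if the two groups have similar covariates. Nikolaev et al. (2013) proposed treating the choice of the control group as a discrete optimization problem, called BOSS, whose objective is a measure of balance. They proved that exact balance on ever finer marginal histograms removes the bias for separable Lipschitz responses. They searched for balanced groups by simulated annealing, exchanging one control unit at a time.

Histograms require a choice of bins, so it is natural to optimize a measure that needs none. In their closing section, Nikolaev et al. report that the search stalled when the KS statistic was the objective, and they suggest that the 1-exchange neighborhood is too small. This raises a quantitative question: if the search may exchange $t$ units at once, how far from optimal can it stop?

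This paper answers the question up to constant factors for each fixed number $K$ of covariates. From three covariates on, the KS error has order $(\log t)/t$, and it does not shrink as the sample grows. The paper also treats the Wasserstein distance, which measures the worst-case bias over the separable Lipschitz responses studied by Nikolaev et al. For $K\ge3$, its error has order $\sqrt{\log t}/t$.

Related work on balance has mainly concerned global optimization. Zubizarreta (2012) brings KS distances into integer programs for matching. Sauppe et al. (2014) study the complexity and approximability of BOSS, and Hochbaum and Rao (2020) give network flow methods for two nominal covariates. In experimental design, Krieger et al. (2019) analyze pair switching for balancing the means of random covariates. I know of no earlier bounds on $t$-exchange local optima for the two measures considered here.

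The closest mathematical work is on the discrepancy of permutations. Bohus (1990) proved a logarithmic upper bound for any fixed number of permutations; see also Bansal and Nikolov (2026, §2.3). Newman and Nikolov (2011) proved a matching lower bound for three permutations; see also Newman et al. (2012). Franks (2018) simplified that proof and used a martingale to obtain a $\sqrt{\log n}$ root-mean-square lower bound for six permutations of $n$ elements. The upper bound below adapts Bohus's rounding. The idea of accumulating error along a chosen or random path in a tree comes from the other three papers.

Those lower bounds show that a certain set cannot be split evenly in half. An exchange search chooses its own step length and direction, so it need not split anything in half. The main new ingredient here is a construction that penalizes every fractional step, in proportion to its distance from a whole step.

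Section 2 proves the matching upper and lower bounds, which are the main contribution. Section 3 examines two other remedies for stalling, namely annealing and smoothing. Section 4 lists open questions. All lower bounds concern worst-case instances.

## 2. Exchange Search for BOSS

### 2.1. Balance Measures and Local Optima

Let $\mathcal T$ be a treatment group of $N$ units and $\mathcal C$ a control pool. Unit $u$ has covariates $(X_{1u},\dots,X_{Ku})\in[0,1]^K$. A *control group* is a subset $S\subseteq\mathcal C$ of size $N$. Write $H_x$ for the indicator function of $[x,\infty)$, and define
$$D_k^S=\sum_{u\in S}H_{X_{ku}}-\sum_{u\in\mathcal T}H_{X_{ku}}.$$
This step function vanishes outside $[0,1)$. The problem is as follows.

**Given:** $\mathcal T$, $\mathcal C$, and $p\in\{1,\infty\}$.

**Objective:** find a control group $S$ that minimizes
$$M_p(S)=\frac1{KN}\sum_{k=1}^K\|D_k^S\|_p .$$

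Thus $M_\infty$ is the KS statistic averaged over the covariates, and $M_1$ is the average Wasserstein distance.

Both measures describe bias. Suppose that the mean untreated response is $\sum_k h_k(X_{ku})$ with each $h_k$ Lipschitz. Given the covariates, the difference of group means has bias $N^{-1}\sum_k\int D_k^S h_k'$. Its supremum is $M_1(S)$ over functions $h_k$ with Lipschitz constant at most $1/K$. It is $M_\infty(S)$ over those with total variation at most $1/K$.

A *$t$-exchange* replaces at most $t$ units of $S$ by equally many unselected units. A group is *$t$-optimal* if no $t$-exchange lowers $M_p$. Let $M_p^*$ denote the optimal value. The *locality gap* $\Gamma_p(K,N,t)$ is the supremum of $M_p(S)-M_p^*$ over all instances and all $t$-optimal groups. Define
$$g_\infty(t)=\log_2(4t),\qquad g_1(t)=\sqrt{\log_2(4t)}.$$

### 2.2. The Value of Larger Exchanges

The upper bound follows by taking a short fractional step toward an optimal group and rounding that step.

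**Lemma 1.** *Let $U$ be a set of more than $t\ge1$ units, and let $\lambda=t/|U|$. There is a random $t$-element set $V\subset U$ such that, for every $k$ and $p\in\{1,\infty\}$, the function*
$$Z_k=\sum_{u\in V}H_{X_{ku}}-\lambda\sum_{u\in U}H_{X_{ku}}$$
*satisfies $E\|Z_k\|_p\le4Kg_p(t)$. If $K\le2$, one can ensure that $\|Z_k\|_p\le1$.*

**Proof.** Sort $U$ by each covariate, breaking ties arbitrarily, and give every unit weight $\lambda$. The weights are rounded in steps.

In each step, the units with fractional weight are cut into consecutive blocks in each of the $K$ orders. Consider the polytope of vectors in $[0,1]^U$ that preserve all integer weights and all block sums. Replace the current vector by a random vertex of this polytope whose expectation is the current vector. A vertex has no more fractional entries than there are distinct blocks. The total weight remains $t$. A prefix of an order cuts at most one block, so its weight changes by at most the size of that block, and also by at most the weight of that block.

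In the first step, close each block as soon as its weight reaches one. Each order has at most $t$ blocks, all of weight less than two. Hence at most $Kt$ fractional entries remain.

While $n\ge4K$ fractional entries remain, use blocks of $4K$ units, the last possibly shorter. There are at most $n/4+K\le n/2$ blocks, so there are at most $\log_2t$ such steps. Finally, put the remaining fractional entries in a single block. A vertex then has at most one fractional entry, and hence none, since the total is an integer.

For each $\tau$, the value $Z_k(\tau)$ is a sum of at most $\log_2(4t)$ martingale differences, each at most $4K$ in absolute value. Therefore $|Z_k(\tau)|\le4Kg_\infty(t)$ and $EZ_k(\tau)^2\le16K^2g_\infty(t)$. These give the two bounds.

If $K\le2$, the prefixes form at most two chains. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11). So there is a 0–1 vector in which every prefix weight is the floor or the ceiling of its initial value. □

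**Theorem 1.** *For all $K,N,t\ge1$ and $p\in\{1,\infty\}$,*
$$\Gamma_p(K,N,t)\le 8K\,g_p(t)/t.$$
*If $K\le2$, then $\Gamma_p(K,N,t)\le2/t$.*

**Proof.** Let $S$ be $t$-optimal, let $S^*$ be optimal, and let $r=|S\setminus S^*|$. If $r\le t$, then $S$ is optimal. Otherwise, put $\lambda=t/r\ge t/N$. Apply Lemma 1 to $S\setminus S^*$ and to $S^*\setminus S$, with errors $Z_k^-$ and $Z_k^+$. Exchanging the two resulting sets gives a group $S'$ with
$$D_k^{S'}=(1-\lambda)D_k^S+\lambda D_k^{S^*}+Z_k^+-Z_k^-.$$
Consequently,
$$M_p(S)\le EM_p(S')\le M_p(S)-\lambda\big(M_p(S)-M_p^*\big)+8Kg_p(t)/N.$$
Rearranging proves the first bound. For $K\le2$, the last term can be replaced by $2/N$. □

The rest of this section shows that the factor $g_p(t)$ is necessary as soon as $K=3$.

### 2.3. Modeling Instances by Step Functions

Let $K=3$ and define
$$\Phi^S=2D_1^S-D_2^S-D_3^S,\qquad W(S)=\sum_{k=1}^3\|D_k^S\|_p=3N\,M_p(S).$$
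The triangle inequality gives
$$W(S)\ge\tfrac12\|\Phi^S\|_p. \tag{1}$$

A selected unit with covariates $(x,a,b)$ contributes
$$\varphi_{x,a,b}=2H_x-H_a-H_b$$
to $\Phi^S$. In particular, a unit $(x,x,x)$ contributes nothing. An *atom* is a function $\sigma\varphi_{x,a,b}$ with a specified sign $\sigma=\pm1$ and specified points $x,a,b\in[0,1]$. It is *centered* if $a+b=2x$. The function $\varphi_{x,x-d,x+d}$ equals $-1$ on $[x-d,x)$, equals $1$ on $[x,x+d)$, and vanishes elsewhere. Centered atoms therefore have integral zero.

**Lemma 2.** *Suppose that atoms $\psi_1,\dots,\psi_n$ sum to $-2h\mathbf 1_J$, where $h$ is a positive integer and $J=[y,y')\subseteq[0,1)$. For every $N\ge n+h$ there is an instance with $|\mathcal C|\le2N$ and $M_p^*=0$, and a group $S_0$, with the following properties.*

(i) *$D_1^{S_0}=h\mathbf 1_J$ and $D_2^{S_0}=D_3^{S_0}=0$.*

(ii) *Every control group $S$ determines a set $A(S)\subseteq\{1,\dots,n\}$ of* active *atoms such that*
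$$\Phi^S=2h\mathbf 1_J+\sum_{i\in A(S)}\psi_i .$$
*The set $A(S_0)$ is empty, and a $t$-exchange changes the status of at most $2t$ atoms.*

**Proof.** Write $\psi_i=\sigma_i\varphi_{x_i,a_i,b_i}$. Interchanging $a_i$ and $b_i$ does not change $\psi_i$, and their order is chosen first. Form a multigraph with an edge $\{a_i,b_i\}$ for each $i$. Every jump of $\sum_i\psi_i$ is even, so every degree is even. Orient the edges so that each vertex has equal indegree and outdegree. Let $a_i$ be the tail when $\sigma_i=1$ and the head when $\sigma_i=-1$. Then
$$\sum_i\sigma_i(H_{a_i}-H_{b_i})=0. \tag{2}$$

The instance has three kinds of units.

- For each $i$, the pool contains $(x_i,x_i,x_i)$ and $(x_i,a_i,b_i)$. The treatment group contains a copy of the first if $\sigma_i=1$ and of the second if $\sigma_i=-1$. Call the copied pool unit the *twin* and the other one the *alternate*.
- There are $h$ treated units $(y',y,y)$, $h$ pool units $(y,y,y)$, and $h$ pool units $(y',y',y')$.
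- The treatment group and the pool each receive $N-n-h$ padding units $(0,0,0)$.

Let $S_0$ consist of the twins, the $h$ units $(y,y,y)$, and the padding. Property (i) follows.

Declare atom $i$ active when its pool unit $(x_i,a_i,b_i)$ lies in exactly one of $S$ and $S_0$. That difference changes $\Phi$ by $\psi_i$, and all other pool units contribute zero. This proves (ii).

Finally, select the alternates, the $h$ units $(y',y',y')$, and the padding. Then $D_1=0$. Moreover, $D_2+D_3=-\sum_i\psi_i-2h\mathbf 1_J=0$, and $D_2-D_3=0$ by (2). Hence $M_p^*=0$. □

### 2.4. An All-or-Nothing Construction

Fix an integer $L\ge96$, and put $Q=4L^2$ and $q_\ell=Q+\ell$. Let $I\subseteq[0,1)$ be an interval closed on the left and open on the right. Let $s$ be an integer with $|s-Q/2|\le L$. Write $\mu_I(f)$ for the average of $f$ over $I$. The construction below flattens a jump of size $Q$ exactly, but leaves a large error for any jump that is far from a multiple of $Q$.

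Build a binary tree with levels $1,\dots,L+1$. Each node $v$ has an interval $I_v$ and an interior *split point* $x_v$. The root has interval $I$. Its split point $x$ leaves a fraction $s/Q$ of $I$ on its left.

Suppose that $v$ is at level $\ell\le L$, and that $x_v$ cuts $I_v$ into parts of lengths $a$ and $b$. These parts are the intervals of its two children. The children's split points are $x_v-d_v$ and $x_v+d_v$, where
$$d_v=\frac{q_{\ell-1}}{q_\ell}\cdot\frac{ab}{a+b}<\min(a,b). \tag{3}$$
The *tree atom* of $v$ is $\varphi_v=\varphi_{x_v,\,x_v-d_v,\,x_v+d_v}$. It is centered and supported in $I_v$. The intervals at level $L+1$ are called *leaves*.

All splits are nearly even. If a node is split into fractions $\rho$ and $1-\rho$, then each child has a part with fraction $(1-1/q_\ell)\rho$ or $(1-1/q_\ell)(1-\rho)$. The deviation from $1/2$ thus grows by at most $1/Q$ per level, and it never exceeds $2L/Q=1/(2L)$. Hence all split fractions lie in $[1/3,2/3]$, and
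$$|I_v|/|I|\le2^{1-L}(1+1/L)^{L-1}\le6\cdot2^{-L}\quad\text{for $v$ at level $L$}. \tag{4}$$

Consider a step function on $I$ of the form
$$f=c-zH_x+\sum_v z_v\varphi_v+\xi, \tag{5}$$
where $c$ is a constant, $z$ and all $z_v$ are integers, and $\xi$ has average zero on every leaf. Put $\alpha=z/Q$, and put $\alpha_v=z_v/q_\ell$ for $v$ at level $\ell\le L$. Let $v^-$ denote the parent of $v$. At the root, set $z_{v^-}=z$ and $\alpha_{v^-}=\alpha$.

Let $e_v$ be the average of $f$ on the right child of $v$ minus its average on the left child. Three kinds of terms enter $e_v$.

- The term $-zH_x$ and the atoms of the ancestors of $v$ together have just one possible jump inside $I_v$. It is at $x_v$ and has size $-z_{v^-}$.
- The atom of $v$ contributes $z_vd_v(1/a+1/b)$.
- Every other nonconstant term has average zero on both children.

By (3), it follows that
$$e_v=\frac{q_{\ell-1}}{q_\ell}z_v-z_{v^-}=q_{\ell-1}(\alpha_v-\alpha_{v^-})=(z_v-z_{v^-})-\alpha_v. \tag{6}$$
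So a small error $e_v$ requires $\alpha_v$ to be close both to its parent's value and to an integer.

**Lemma 3.** *There is a multiset $\mathcal G(I,s)$ of at most $4Q2^L$ atoms, all supported in $I$, such that*
$$-QH_x+\sum_{\psi\in\mathcal G(I,s)}\psi=s-Q\quad\text{on }I.$$
*It consists of $q_\ell$ copies of each tree atom at level $\ell$, together with centered atoms that are each supported in a single leaf.*

**Proof.** In (5), take $c=0$, $\xi=0$, $z=Q$, and $z_v=q_\ell$. By (6), every $e_v$ is zero. Hence $f$ has the same average on every leaf, namely $\mu_I(f)=s-Q$.

On a leaf, $f-(s-Q)$ is integer valued, has average zero, and has a single jump, of size $-q_L$. It therefore equals $j$ on the left part and $-j'$ on the right part, for positive integers with $j+j'=q_L$.

Lay $j$ copies of the left part end to end, and do the same with $j'$ copies of the right part. The two total lengths agree. A common refinement expresses $f-(s-Q)$ on the leaf as a sum of at most $q_L$ functions $\mathbf 1_{[a,b)}-\mathbf 1_{[a',b')}$ with $b-a=b'-a'$. With $y=(a+b')/2=(b+a')/2$,
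$$\mathbf 1_{[a,b)}-\mathbf 1_{[a',b')}=\varphi_{y,b,a'}-\varphi_{y,a,b'}.$$
Each such function is thus cancelled by two centered atoms supported in the leaf. In all, at most $3q_L2^L\le4Q2^L$ atoms are used. □

Let $\delta(\alpha)$ denote the distance from $\alpha$ to the nearest integer, and define
$$\bar\alpha=\sum_{v\text{ at level }L}\frac{|I_v|}{|I|}\,\alpha_v .$$

**Lemma 4.** *Every function of the form (5) satisfies*

(a) *$\max_I f\ge\mu_I(f)+L\,\delta(\alpha)/6$;*

(b) *$\mu_I(|f|)\ge\sqrt L\,\delta(\alpha)/18$;*

(c) *$|\bar\alpha-\alpha|\le(6L/Q)\,\mu_I(|f-c'|)$ for every constant $c'$.*

**Proof.** First, every downward path $v_1,\dots,v_L$ from the root satisfies
$$\sum_{\ell=1}^L|e_{v_\ell}|\ge L\,\delta(\alpha)/2. \tag{7}$$
Suppose not. The middle expression in (6) gives $|\alpha_{v_\ell}-\alpha|\le L\delta(\alpha)/(2Q)\le\delta(\alpha)/2$ for every $\ell$. The last expression then gives $|e_{v_\ell}|\ge\delta(\alpha_{v_\ell})\ge\delta(\alpha)/2$ for every $\ell$, a contradiction.

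Since split fractions lie in $[1/3,2/3]$, the average of $f$ on either child of $v$ differs from $\mu_{I_v}(f)$ by at least $|e_v|/3$. Starting at the root, always move to a child with the larger average. By (7), the average rises by at least $L\delta(\alpha)/6$. This proves (a).

Next, choose a uniform point of $I$, and let $v_1,\dots,v_{L+1}$ be the nodes containing it. The averages $f_\ell=\mu_{I_{v_\ell}}(f)$ form a martingale with $|f_{\ell+1}-f_\ell|\ge|e_{v_\ell}|/3$. Burkholder's inequality (1973, Theorem 3.1) states that the square function
$$\Sigma=\Big(f_1^2+\sum_{\ell=1}^L(f_{\ell+1}-f_\ell)^2\Big)^{1/2}$$
of any martingale satisfies $\theta\Pr(\Sigma>\theta)\le3E|f_{L+1}|$ for all $\theta>0$. By (7) and the Cauchy–Schwarz inequality, $\Sigma\ge\sqrt L\,\delta(\alpha)/6$ always. Since $E|f_{L+1}|\le\mu_I(|f|)$, part (b) follows.

Finally, $E|e_{v_\ell}|\le3E|f_{\ell+1}-f_\ell|\le6\mu_I(|f-c'|)$. By (6), $|\alpha_{v_L}-\alpha|\le Q^{-1}\sum_\ell|e_{v_\ell}|$. Taking expectations proves (c), because $\bar\alpha=E\alpha_{v_L}$. □

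### 2.5. Limits of Exchange Search

Parts (a) and (b) of Lemma 4 make a partial step toward balance unprofitable. Part (c) forces a full step to move many units. Together they yield the main result.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge3$, $p\in\{1,\infty\}$, $t\ge1$, and $N\ge C_0t$. There is an instance with $|\mathcal C|\le2N$ and $M_p^*=0$ that has a $t$-optimal group $S_0$ with*
$$M_p(S_0)\ge c_0\,g_p(t)/t.$$
*Moreover, every sequence of $t$-exchanges from $S_0$ to a group of smaller value passes through a group of value greater than $M_p(S_0)+c_0\,g_p(t)/N$.*

**Proof.** It suffices to treat $K=3$. For larger $K$, repeat the three covariates $\lfloor K/3\rfloor$ times and make the remaining ones constant. This multiplies $M_p$ by a fixed factor in $[3/5,1]$.

Let $L$ be the least integer with $L\ge96$ and $Q2^L\ge48t$, where $Q=4L^2$. Then $Q2^L=O(t)$ and $\log_2(4t)\le2L$. Put
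$$\kappa=\lfloor L/96\rfloor\ \text{ if }p=\infty,\qquad\kappa=\sqrt L/576\ \text{ if }p=1.$$
In both cases $\kappa=\Omega(g_p(t))$ and $\kappa\le L/96$. Let $I^-=[0,1/2)$ and $I^+=[1/2,1)$.

*Atoms for $p=\infty$.* Let $s=Q/2-2\kappa$. Take $\mathcal G(I^-,s)$ and $\mathcal G(I^+,s)$, and let $x^-$ and $x^+$ be their root split points. Add $Q$ copies of the *driver* $\varphi_{1/2,x^-,x^+}$ and $Q/2$ copies of $-\varphi_{1/2,0,1}$.

The driver equals $-H_{x^-}$ on $I^-$ and $1-H_{x^+}$ on $I^+$. Its integral is $s/Q-1/2=-2\kappa/Q$. By Lemma 3, the drivers and the two multisets sum to $s-Q$ on $I^-$ and to $s$ on $I^+$. The last $Q/2$ atoms bring both values to $-2\kappa$. The total is therefore $-2h\mathbf 1_J$, with $h=\kappa$ and $J=[0,1)$.

*Atoms for $p=1$.* Let $\varepsilon=2\kappa/Q$ and $J=[1/2-\varepsilon,1/2)$. Take $\mathcal G(I^+,Q/2)$, whose root split point is $3/4$. Add $Q$ copies of the driver $\varphi_{1/2,\,1/2-\varepsilon,\,3/4}$ and $Q/2$ copies of $-\varphi_{1/2,1/2,1}=-\mathbf 1_{I^+}$.

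The driver equals $-1$ on $J$ and $1-H_{3/4}$ on $I^+$. By Lemma 3, the total is $-2h\mathbf 1_J$, with $h=Q/2$.

*The instance.* In both cases, the number of atoms plus $h$ is at most $n_0=9Q2^L=O(t)$. Choose $C_0$ so that $N\ge n_0$, and let $R=\lfloor N/n_0\rfloor$. Apply Lemma 2 to $R$ copies of the atoms, with $Rh$ in place of $h$. Then $M_p^*=0$ and $W(S_0)=R\kappa$. Thus
$$M_p(S_0)=\frac{R\kappa}{3N}\ge\frac{\kappa}{6n_0}=\Omega\big(g_p(t)/t\big).$$

*Two estimates.* For any control group $S$, let $z\ge0$ be the number of active drivers, and put $\alpha=z/Q$. On each interval carrying a tree, $\Phi^S$ has the form (5) with this $z$, and $z_v$ counts the active copies of $\varphi_v$. Let $\bar\alpha$ refer to the tree on $I^+$. The following hold for both values of $p$:
$$W(S)\ge W(S_0)+\kappa\big(8\delta(\alpha)-\alpha\big), \tag{8}$$
$$W(S)\le W(S_0)+\kappa\quad\Longrightarrow\quad|\bar\alpha-\alpha|\le(1+\alpha)/16. \tag{9}$$

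For $p=\infty$, the average of $\Phi^S$ over $[0,1)$ is $2\kappa(R-\alpha)$. One of $I^-$ and $I^+$ has at least this average. Apply Lemma 4(a) there, and use $L/6\ge16\kappa$ and (1), to obtain (8). Under the hypothesis of (9), inequality (1) gives $\Phi^S\le c'$, where $c'=2\kappa(R+1)$. The nonnegative function $c'-\Phi^S$ has integral $2\kappa(1+\alpha)$ over $[0,1)$. Hence
$$\mu_{I^+}(|\Phi^S-c'|)\le4\kappa(1+\alpha). \tag{10}$$

For $p=1$, the function $\Phi^S$ equals $RQ-z$ on $J$. By (1),
$$W(S)\ge\kappa(R-\alpha)+\tfrac14\mu_{I^+}(|\Phi^S|).$$
Lemma 4(b) now gives (8), since $\sqrt L/72=8\kappa$. Under the hypothesis of (9), the same inequality gives (10) with $c'=0$.

In both cases, (10) and Lemma 4(c) yield $|\bar\alpha-\alpha|\le24L\kappa(1+\alpha)/Q\le(1+\alpha)/16$. This proves (9).

*The barrier.* Consider the groups with $W(S)\le W(S_0)+\kappa$. By (8), none has $\alpha\in[1/4,3/4]$. Call such a group *low* if $\alpha<1/4$ and *high* if $\alpha>3/4$. By (9), low groups have $\bar\alpha<21/64$, and high groups have $\bar\alpha>41/64$.

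By (4) and Lemma 2(ii), one $t$-exchange changes $\bar\alpha$ by at most
$$2t\cdot\frac{6\cdot2^{-L}}{Q}\le\frac14<\frac{20}{64}.$$
No $t$-exchange therefore leads from a low group to a high group.

The group $S_0$ is low, and by (8) every low group has $W(S)\ge W(S_0)$. A sequence of $t$-exchanges that improves on $S_0$ must thus visit a group with $W(S)>W(S_0)+\kappa$. In particular, $S_0$ is $t$-optimal. Dividing by $3N$ completes the proof. □

Theorems 1 and 2 show that, for fixed $K\ge3$, $t\ge2$, and $N\ge C_0t$,
$$\Gamma_\infty(K,N,t)=\Theta\!\left(\frac{\log t}{t}\right),\qquad\Gamma_1(K,N,t)=\Theta\!\left(\frac{\sqrt{\log t}}{t}\right).$$

The instances contain a group that balances every marginal histogram, however fine. Such a group has zero bias for every separable response. Yet for $p=1$, exchange search can stop at a group whose bias is $\Omega(\sqrt{\log t}/t)$ for some separable response with Lipschitz constants at most $1/K$.

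## 3. Algorithmic Analysis

This section considers two ways of retaining the 1-exchange neighborhood for the KS measure. The first permits uphill moves and random restarts. The second changes the objective.

### 3.1. Simulated Annealing

An *annealing run* starts from a uniformly random control group. At each iteration it decides, based on the past, whether to restart from a fresh uniformly random group or to draw a uniformly random 1-exchange. It accepts every drawn exchange that does not increase $M_\infty$, and it treats the others by an arbitrary rule. This includes the Metropolis rule under every cooling schedule. The proof below is a drift argument of the kind used by Sasaki and Hajek (1988) for matchings.

**Theorem 3.** *Let $m\ge2$, and let $N$ be a positive multiple of $2m$. There is an instance with $K=1$, $|\mathcal C|=O(mN^3)$, and $M_\infty^*=0$ with the following property. For every annealing run, the probability of visiting a group with $M_\infty<1/(2m)$ within $n$ iterations is at most $2(n+1)N^{-m}$.*

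**Proof.** Place $N/m$ treated units at each point $x_i=(2i-1)/(2m)$, for $1\le i\le m$. The pool contains a copy of each treated unit; call these copies *exact*. It also contains $w=N^3+N$ units at each point $i/m$, for $0\le i\le m$. Selecting all exact units gives $M_\infty=0$.

Let $Y$ be the number of exact units in the current group, and let $B=\|D_1\|_\infty$, an integer. Suppose that $Y<m$. Then some $x_i$ has no selected unit, and $D_1$ falls there by $N/m$. Hence $B\ge N/(2m)$. It therefore suffices to bound the probability that $Y$ reaches $m$.

Suppose that $1\le Y<m$, and take a selected exact unit, at $x_i$ say. Let $d$ and $d'$ be the values of $D_1$ on $[(i-1)/m,x_i)$ and $[x_i,i/m)$. Then $d-d'\le N/m-1\le2B-1$, so $d<B$ or $d'>-B$. In the first case, replacing the unit by one at $(i-1)/m$ only raises $d$ by one. In the second, replacing it by one at $i/m$ only lowers $d'$ by one. Thus at least $w-N=N^3$ exchanges reduce $Y$ without increasing $B$.

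There are $N(m+1)w$ possible exchanges. Put $a=N/((m+1)w)$. A drawn exchange increases $Y$ with probability at most $a$. When $1\le Y<m$, it decreases $Y$ with probability at least $Na$. The expected change in $N^Y$ is then at most
$$N^Y\big(a(N-1)-Na(1-1/N)\big)=0.$$
When $Y=0$, the expected change is at most $aN\le1$.

A uniformly random group contains any $j$ specified units with probability at most $(N/|\mathcal C|)^j$. Expanding $N^Y=(1+(N-1))^Y$ shows that such a group satisfies
$$EN^Y\le\big(1+N^2/|\mathcal C|\big)^N\le e^{1/2}<2.$$

Stop the run when $Y\ge m$. The expectation of $N^Y$ starts below two and grows by at most two per iteration. Markov's inequality gives the result. □

The same instance shows that the order $1/t$ in Theorem 1 is correct for the KS measure when $K\le2$. Take $m=t+1$. Select $N/(2m)$ units at each of $0$ and $1$, and $N/m$ units at each other point $i/m$. This group has $M_\infty=1/(2m)$, and it is $t$-optimal because every $t$-exchange leaves $Y<m$. Duplicating the covariate handles $K=2$. Hence, for $K\le2$ and $N$ divisible by $2t+2$,
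$$\frac1{2t+2}\le\Gamma_\infty(K,N,t)\le\frac2t.$$

### 3.2. Comparison with a Smoothed Balance Measure

Guiding a local search by an auxiliary objective is known as non-oblivious local search (Khanna et al. 1998). The objective used here is the standard log-sum-exp smoothing of a maximum (Nesterov 2005). Put $\eta=\sqrt{2\ln(2N)/N}$ and
$$\Psi(S)=\frac1{K\eta}\sum_{k=1}^K\ln\sum_{u\in\mathcal T}\Big(e^{\eta D_k^S(X_{ku}-)}+e^{-\eta D_k^S(X_{ku})}\Big),$$
where $D_k^S(x-)$ denotes the left limit.

**Theorem 4.** *In every instance, a group $S$ at which no 1-exchange lowers $\Psi$ satisfies $M_\infty(S)\le M_\infty^*+\eta$. From any start, steepest descent on $\Psi$ reaches a group with $M_\infty\le M_\infty^*+\eta+1/N$ within $\lceil N\ln N\rceil$ exchanges.*

**Proof.** The function $D_k^S$ decreases only at treated values. Hence $\|D_k^S\|_\infty$ is the largest of the $2N$ numbers $D_k^S(X_{ku}-)$ and $-D_k^S(X_{ku})$. Since $\ln(2N)/\eta=N\eta/2$,
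$$N\,M_\infty(S)\le\Psi(S)\le N\,M_\infty(S)+N\eta/2. \tag{11}$$

The function $F(y)=\eta^{-1}\ln\sum_ie^{\eta y_i}$ is convex. Its second derivative in a direction $v$ is $\eta$ times a weighted variance of the entries of $v$. Thus $F(y+v)\le F(y)+\nabla F(y)\cdot v+\eta/2$ whenever $\|v\|_\infty\le1$.

Let $S^*$ minimize $M_\infty$, and suppose that $\Delta=\Psi(S)-\Psi(S^*)>0$. Exchange a uniform unit of $S\setminus S^*$ for a uniform unit of $S^*\setminus S$. Each value of $D_k$ changes by at most one, and the expected change is $(D_k^{S^*}-D_k^S)/|S\setminus S^*|$. By convexity and the preceding bound, some 1-exchange gives a group $S'$ with
$$\Psi(S')\le\Psi(S)-\Delta/N+\eta/2.$$
A local optimum therefore has $\Delta\le N\eta/2$, and (11) proves the first claim.

The quantity $\Delta-N\eta/2$ is initially at most $N$. While it is positive, each steepest step brings it to at most $1-1/N$ times its value. It is therefore at most one after $\lceil N\ln N\rceil$ steps, and (11) proves the second claim. □

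### 3.3. Discussion of Results

The suggestion of Nikolaev et al. is correct in a strong worst-case sense. Under the KS objective, no fixed exchange size gives an error that vanishes as $N$ grows. Nor does annealing with any fixed polynomial number of iterations, since $m$ in Theorem 3 can be taken larger than the degree of the polynomial in $N$.

The neighborhood alone is not responsible. Theorem 4 gives a vanishing error with single exchanges, for any number of covariates and any pool size. For $K\ge3$, Theorem 2 shows that the unsmoothed objective needs exchanges of $\Omega(\sqrt{N\log N})$ units to give the same guarantee.

These results do not establish why the search stalled on the particular data of Nikolaev et al. The constants in Theorem 2 are also far from optimized, so its logarithmic factor is an asymptotic statement.

## 4. Research Directions

The bounds in Theorems 1 and 2 differ by a factor of order $K$. The locality gap remains open when the number of covariates grows with the exchange size.

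It is also unknown whether the rate in Theorem 4 is the best available to single exchanges. A lower bound covering every objective that depends only on the marginal distributions would settle this question.

Finally, the instances of Theorem 2 have strongly dependent covariates and many ties. Independent samples from smooth densities may have much better local optima, and their locality gap is a natural next case to determine.
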